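# How Much Longer a Context Do Larger Models Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger language models can be more sensitive than smaller ones to noise in their in-context examples. Shi, Wei, Xu and Liang (2024) studied this with a two-layer $m$-head transformer pretrained on sparse parities of $d$ hidden features, $k$ of which are important. They proposed binary-code optimal solutions and derived a logarithmic gap between the projected noise of a large and a small model. We correct and strengthen this result. First, the binary codes are not optimal: four heads solve all tasks in every dimension. For $m\ge d^{3/2}$ we determine the optimal normalized squared norm to be $(3/2+\sqrt2)^2d+O(1)$, with a closed-form network that meets this estimate. Second, under fixed weight decay, we find the context length that *every* global minimizer needs on the important tasks. It is proportional to $k+d\min\{1,m/m_\star\}^2$ for an explicit $m_\star$. The matching lower bound holds for $m\le m_\star$ and for $m\ge d^{3/2}$, which covers all $m$ unless the weight decay is very small. Small and large models are thus separated by a factor of order $d/k$, and the separation concerns prediction error itself.

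## 1. Introduction

In-context learning (ICL) lets a large language model solve a task from a few labeled examples in its prompt, with its weights held fixed (Brown et al., 2020). How the model uses those examples depends on its size. In particular, corrupting their labels can affect large models more than small ones (Wei et al., 2023).

Shi, Wei, Xu and Liang (2024), cited below as SWXL, proposed an explanation: a larger model learns more hidden features, and each extra feature admits more noise. They developed it for linear regression and, in their nonlinear setting, for sparse parity. For $k=2^{\nu_1}$ and $d=2^{\nu_2}$, their parity theorems assert that the optimal models with $2(\nu_1+1)$ and $2(\nu_2+1)$ heads are diagonal binary codes. They then compare two projections of the input noise, whose energies have ratio $(\nu_2+1)/(\nu_1+1)$. This comparison gives no lower bound on the error of the larger model. We therefore ask:

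*Does a larger optimal model make more mistakes, and how many more examples does it need?*

We answer this in the parity setting of SWXL, with the same data, architecture and regularized loss, and with arbitrary weight matrices.

**Contributions and comparison with earlier results:**

- We determine the optimal norm as the weight decay vanishes (Theorem 4.1). This disproves the parity optimality theorem of SWXL. In this limit, the order of the required context length does not depend on the number of heads (Proposition 4.4).
- With fixed weight decay, we characterize the norm and feature coverage of every global minimizer, for every $m\ge4$ (Theorem 4.2).
- Our main result bounds the prediction error of these minimizers from both sides, under sampling noise and label noise (Theorem 4.3). It replaces the logarithmic ratio of noise energies by a ratio of order $d/k$ in context length. On the same prompts, the loss of a small model can tend to zero while that of a large model diverges.

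## 2. Related Work

**In-context learning and model scale.** Optimal linear attention for regression was characterized by Ahn et al. (2023) and R. Zhang et al. (2024). SWXL added a rank constraint, and Li et al. (2024) treat general covariances and low-rank training. Huang et al. (2026) show in a toy model that width lets a network learn rarer tasks. D. Zhang et al. (2026) give upper bounds for regression under task shift that improve with head dimension. None of these later works treats the minimizers of the nonlinear parity model. That model, and the idea that feature coverage causes noise sensitivity, are due to SWXL.

**Parity and minimum-norm networks.** Rajaraman et al. (2026) determine how many heads an attention-only layer needs to compute a fixed parity. Peters et al. (2026) study learning parities from noisy features. In our setting the parity changes from prompt to prompt. Our norm lower bound follows the familiar method of bounding one neuron's correlation with the labels, which Ardeshir et al. (2023) and Morwani et al. (2024) applied to parities. Ardeshir et al. also average neurons with random signs to obtain a small norm. We add a sharp single-head inequality for this model, and an argument that turns near-minimal norm into a lower bound on error.

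## 3. Preliminary

**Notations.** Write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis, $\mathbf 1$ for the all-ones vector, $\sigma(t)=\max(t,0)$ and $\ell(t)=\sigma(1-t)$. For $I\subseteq[d]$, the vector $v_I$ keeps the coordinates of $v$ in $I$, and the matrix $U_I$ keeps the rows of $U$ in $I$. All other entries are set to zero. Put $\operatorname{tr}_IU=\sum_{i\in I}U_{ii}$.

Fix $\gamma_0<1/4$ and let $0<\gamma\le\gamma_0$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\gamma_0$ and may change between lines.

**In-context learning.** A prompt consists of examples $(x_1,y_1),\dots,(x_N,y_N)$ and an independent query $x$ from the same task. A reduced linear attention head with matrix $W$ returns $\frac1N\sum_l y_lx_l^\top Wx$ (Wu et al., 2024). As in SWXL, pretraining takes $N\to\infty$, while evaluation uses finitely many examples.

## 4. Sparse Parity Classification

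**Data and task.** A task is an ordered pair $(i,j)$ of distinct indices in $[d]$. Its hidden vector $\phi\in\{\pm1\}^d$ has probability
$$2^{-d}\big(1+2\gamma(\phi_i+\phi_j)\big).$$
The input is $x=G\phi$ for a fixed orthogonal matrix $G$, and the label is $y=\phi_i\phi_j$. Thus $\mathbb E[y\phi]=2\gamma(e_i+e_j)$. Even functions of $\phi$ have the same mean as under the uniform law. In particular, the labels are balanced and $\mathbb E[\phi\phi^\top]=\mathrm{Id}$.

The important features are $A=[k]$, with $2\le k<d$, and $B=[d]\setminus A$. With probability $1-p$, the pretraining task is uniform among pairs inside $A$. With probability $p\in(0,1/2)$, it is uniform among all other pairs.

**Model and loss.** The transformer applies $\sigma$ to $m$ heads $W_h\in\mathbb R^{d\times d}$ and sums them with trainable weights $a_h\in[-1,1]$. With $U_h=2\gamma G^\top W_hG$, its output on the query $G\phi$ is
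$$F(z,\phi)=\sum_{h=1}^m a_h\,\sigma(z^\top U_h\phi),\qquad z=\frac1{2\gamma N}\sum_{l=1}^N y_lG^\top x_l .$$
In pretraining $z=e_i+e_j$, and we write $F_{ij}(\phi)$ for the output. The objective is
$$\mathcal L^\lambda=\mathbb E\,\ell(yF_{ij})+\lambda\sum_h\|W_h\|_F^2=\mathbb E\,\ell(yF_{ij})+\mu R,$$
where
$$R=m\sum_h\|U_h\|_F^2,\qquad \mu=\frac{\lambda}{4\gamma^2m}.$$
Model scale is measured by $m$. For $I\subseteq[d]$, let $\mathbb E_I$ average over a uniform task inside $I$ and its query. Define
$$L_I=\mathbb E_I\,\ell(yF_{ij}),\qquad R_I=m\sum_h\|U_{h,I}\|_F^2,\qquad T_I=\max_{\omega=\pm1}\Big|\sum_ha_h\,\sigma(\omega\operatorname{tr}_IU_h)\Big|.$$

### 4.1 Optimal Solution

Let $R^*(m,d)$ be the least $R$ among networks with zero hinge loss. When such networks exist, a minimizer of $\mathcal L^\lambda$ has $R\le R^*$ and hinge loss at most $\mu R^*$. So in the limit $\lambda\to0^+$ studied by SWXL, every limit point of minimizers attains $R^*$. We use two constructions.

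**Offset network.** Take $w\in[0,1]^d$ and split the heads into nonempty groups of sizes $m_1,\dots,m_4$. In the four groups, let $(a_h,U_h)$ be
$$\Big(1,\frac{\operatorname{diag}(w)}{m_1}\Big),\quad\Big(1,-\frac{\operatorname{diag}(w)}{m_2}\Big),\quad\Big(-1,\frac{we_1^\top}{2m_3}\Big),\quad\Big(-1,-\frac{we_1^\top}{2m_4}\Big).$$
Since $|\phi_1|=1$, this gives
$$F_{ij}=|w_i\phi_i+w_j\phi_j|-\frac{w_i+w_j}2,\qquad R=m\Big(\frac1{m_1}+\frac1{m_2}+\frac1{4m_3}+\frac1{4m_4}\Big)\|w\|^2. \tag{1}$$

**Gated network.** Take positive even numbers $m_+,m_-$ and a list $\mathcal S$ of $m_-/2$ vectors in $\{\pm1\}^d$. Use $m_+/2$ copies of each of the heads $(1,\pm\frac3{2m_+}\mathrm{Id})$. For each $s\in\mathcal S$ and $\omega\in\{\pm1\}$, add the head
$$\Big(-1,\ \frac1{m_-}\operatorname{diag}(s)\big(\mathrm{Id}+\omega\mathbf 1e_1^\top\big)\Big).$$

> **Theorem 4.1 (Optimal solution for parity).** Let $\kappa=\frac32+\sqrt2$, so that $\kappa^2\approx8.49$.
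>
> (a) Zero loss is attainable if and only if $m\ge4$. In that case $\kappa^2d-C\le R^*(m,d)\le10d$.
>
> (b) For $m\ge4$, we have $R^*\le\big(\kappa^2+C\sqrt{(\log d)/m}\big)d$. For $m\ge d^{3/2}$, we have $R^*=\kappa^2d+O(1)$, and for large $d$ a gated network meets this estimate.
>
> (c) If $m\to\infty$ and $m=o(\log d)$, then $R^*=(9+o(1))d$.

*Proof sketch.* For a fixed query, the entries of $U_h\phi$ split into two populations according to the sign of $\phi_i$. A moment inequality for these populations limits the margin that one head can contribute. The heads of the gated network are extremal for that inequality. With $o(\log d)$ heads, almost every feature has a near twin, which forces the constant $9$. Appendix B gives the full proof.

**Example for Theorem 4.1.** The offset network with $m=4$ and $w=\mathbf 1$ outputs $|\phi_i+\phi_j|-1=y$ on every task.

**Comparison with the binary codes.** This example contradicts the theorem in Section 5.1 of SWXL. Their smaller model is diagonal and gives features $1$ and $k+1$ equal weights in every head. It therefore outputs $0$ on negative queries of the task $(1,k+1)$, although its $2(\nu_1+1)\ge4$ heads allow zero loss. Their larger model has $R=\nu_2(\nu_2+1)^2d$, which exceeds $10d$ for $d\ge4$. Their covering argument tracks the signs of diagonal entries, but magnitudes and off-diagonal entries also matter.

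### 4.2 Optimal Solution with Weight Decay

We now keep $\lambda>0$ fixed. Define the critical head number and the effective dimension by
$$m_\star=\frac{\lambda d}{\gamma^2p},\qquad D=k+d\min\Big\{1,\frac m{m_\star}\Big\}^2 .$$
For a sufficiently small constant $c_0$, assume
$$m\ge4,\qquad k\le c_0d,\qquad p\le c_0,\qquad \mu k\le c_0. \tag{2}$$
The last condition ensures that weight decay does not prevent learning the important tasks. For comparison, the theorems of SWXL require $p<2/(d(d-1))$.

> **Theorem 4.2 (Optimal solution with weight decay).** Under (2), every global minimizer of $\mathcal L^\lambda$ satisfies:
>
> (a) $L_A\le2p+20\mu k$ and $1-C\sqrt{D/d}\le L_B\le Cm_\star/m$.
>
> (b) $R\asymp D$.
>
> (c) If $D\ge C$, then some $I\in\{A,B\}$ has $|I|\ge cD$ and $T_I\ge c\sqrt{|I|R}$.

*Proof sketch.* If the traces of the positive and negative heads cancel, unit margin costs at least about $16$ per feature in $R$. The offset network pays at most $10$. So the traces of a minimizer cannot cancel. The full proof is in Appendix C.1.

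**Which hidden features does the model learn?** Every model fits the important tasks. When $m\ll m_\star$ and $k\ll d$, its loss inside $B$ is barely better, if at all, than that of the zero network. When $m\gg m_\star$, it fits those tasks too. The reason is that spreading a function over more heads lowers its weight-decay cost, which eventually makes rare tasks worth learning.

### 4.3 Behavior Difference

For evaluation, draw a uniform task inside $A$, a query, and $M$ examples. Flip each example label independently with probability $\eta\in[0,1/2)$. Let $\hat z$ be the resulting value of $z$, and put
$$\mathrm{Err}=\Pr[yF(\hat z,\phi)\le0],\qquad \mathrm{Loss}=\mathbb E\,\ell(yF(\hat z,\phi)),\qquad K=\frac{(1-2\eta)^2\gamma^2M}{D}.$$
Our main theorem is proved in Appendix C.2.

> **Theorem 4.3 (Behavior difference for parity).** Under (2), every global minimizer of $\mathcal L^\lambda$ satisfies
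> $$\mathrm{Err}\le\frac CK+2L_A,\qquad \mathrm{Loss}\le C\sqrt{\frac D{\gamma^2M}}+2\eta+L_A .$$
> If $m\le m_\star$ or $m\ge d^{3/2}$, it also satisfies
> $$\mathrm{Err}\ge ce^{-CK}-\frac C{\sqrt D},\qquad \mathrm{Loss}\ge\Big(ce^{-CK}-\frac C{\sqrt D}\Big)\sqrt{\frac D{\gamma^2M}} .$$
> The condition on $m$ holds automatically when $\lambda\ge\gamma^2p\sqrt d$.

**Implications.** Suppose the theorem applies, $D\to\infty$, and $p+\mu k\to0$. Then the error tends to zero if and only if
$$M\gg\frac{k+d\min\{1,m/m_\star\}^2}{\gamma^2(1-2\eta)^2}.$$
The required context length is flat up to $m\asymp m_\star\sqrt{k/d}$. It then grows quadratically in $m$, and saturates at $m_\star$ after growing by a factor of order $d/k$.

For a concrete case, take $p=d^{-3}$, which lies in the range of SWXL for large $d$. Take $\lambda=\gamma^2d^{-5/2}$, $\eta=0$ and $k\ll\gamma^2M\ll d$. Every optimal four-head model then has $\mathrm{Loss}\to0$. Every optimal model with $m\ge d^{3/2}$ has $\mathrm{Loss}\to\infty$ and error bounded away from zero.

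The next statement, also proved in Appendix C.2, explains why we keep $\lambda$ positive.

> **Proposition 4.4 (Behavior with vanishing weight decay).** Let $m\ge4$, and evaluate a network attaining $R^*$ on a uniform task inside $[d]$. Then all four bounds of Theorem 4.3 hold, with $D$ replaced by $d$ and $L_A$ by $0$.

The set of networks attaining $R^*$ is invariant under relabeling the features. So the proposition also describes the important tasks when the optimum is relabeled at random.

## 5. More Discussions about Noise

**Pretraining noise.** Rare tasks affect $D$ through the ratio $pm/\lambda$. Increasing $m$ has the same effect on $D$ as increasing their frequency. Scaling $\lambda$ in proportion to $m$ keeps $D$ fixed.

**Input noise.** A finite prompt creates accidental correlations between the labels and irrelevant features. When these align with the query, the traces in Theorem 4.2(c) turn them into an output of order $\sqrt{D/(\gamma^2M)}$.

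**Label noise.** Flipping labels shrinks the signal by $1-2\eta$ and leaves the law of the accidental correlations unchanged. Vanishing error therefore requires $1-2\eta\gg\sqrt{D/(\gamma^2M)}$, so larger models tolerate fewer flips.

## 6. Conclusion

In the parity model of SWXL, four heads can already represent every task. Larger optimal models behave differently because extra heads make rare features cheaper under weight decay. This proves a form of the explanation that SWXL proposed, for all global minimizers, with a gap of order $d/k$ in the required context length.

# Appendix

## A. Limitations

Our results concern population minimizers of a stylized model, and do not address training dynamics. We do not claim that minimizers are unique or that the gated network is exactly optimal at finite $d$. The constants in the error bounds are not optimized. If $\lambda<\gamma^2p\sqrt d$, the lower bound of Theorem 4.3 remains unproved for $m_\star<m<d^{3/2}$.

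## B. Deferred Proof for the Optimal Solution

We use two facts throughout. Put $H=\sum_h|(e_i+e_j)^\top U_h\phi|$. Since $\mathbb E[\phi\phi^\top]=\mathrm{Id}$, Cauchy–Schwarz gives
$$1-L_I\le\mathbb E_IH\le\frac2{\sqrt{|I|}}\sum_h\|U_{h,I}\|_F\le2\sqrt{R_I/|I|}. \tag{3}$$
Also, $\phi^\top V\phi$ has mean $\operatorname{tr}V$ and variance $\sum_{r<s}(V_{rs}+V_{sr})^2$. Hence, under the uniform law or any task law,
$$\mathbb E\,|\phi_I^\top U\phi-\operatorname{tr}_IU|\le\sqrt2\,\|U_I\|_F. \tag{4}$$

### B.1 Proof of Theorem 4.1

**Part (a).** Suppose that for some $\alpha\in\{\pm1\}$, at most one head has $\alpha a_h>0$. The queries $\phi$ and $-\phi$ have the same label, and that head vanishes on at least one of them. Every query has probability at least $(1-4\gamma)2^{-d}$. Considering the queries with label $\alpha$, we get
$$L_I\ge(1-4\gamma)/4\quad\text{for every }I. \tag{5}$$
So zero loss needs two heads of each sign.

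For the converse, use (1) with $w=\mathbf 1$. The allocations $(1,1,1,1)$, $(2,1,1,1)$, $(2,2,1,1)$ and $(3,2,1,1)$ give $R/\|w\|^2=10,\ 10,\ 9$ and $28/3$. This ratio is convex in the proportions $m_r/m$, so adding $(1,1,1,1)$ keeps it at most $10$. Thus for every $m\ge4$, some offset network has
$$R\le10\|w\|^2. \tag{6}$$
The lower bound on $R^*$ is Lemma B.2 with $I=[d]$.

**Part (b).** Put $\psi_i=\phi_i+\omega\phi_1$. The gated network outputs
$$F_{ij}=\tfrac34|\phi_i+\phi_j|-\mathbb E_{s\in\mathcal S,\,\omega}\,\sigma(s_i\psi_i+s_j\psi_j).$$
Suppose each pair $(s_i,s_j)$ is uniform on $\{\pm1\}^2$ as $s$ ranges over $\mathcal S$.

- If $y=-1$, one of $\psi_i,\psi_j$ is $0$ and the other is $\pm2$. Hence $F_{ij}=-1$.
- If $y=1$, then $\psi_i=\psi_j$. This value is $0$ for one choice of $\omega$ and $\pm2$ for the other. Hence $F_{ij}=\frac32-\frac12=1$.

The parallelogram identity gives $\sum_\omega\|\mathrm{Id}+\omega\mathbf 1e_1^\top\|_F^2=4d$. Let $m'=m_++m_-$ be the largest even number not exceeding $m$, and set any remaining head to zero. Then
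$$R=\frac m{m'}\,d\,f\Big(\frac{m_-}{m'}\Big),\qquad f(x)=\frac9{4(1-x)}+\frac2x .$$
The function $f$ has its minimum $\kappa^2$ at $x_*=\sqrt2/\kappa$.

Let $m\ge d^{3/2}$, and choose $\nu$ with $d<2^\nu\le2d$. Evaluating $d$ distinct nontrivial characters of $\mathbb F_2^\nu$ at all points gives a list of length $2^\nu$ with uniform pairs. By repeating it, we can take $m_-$ to be any multiple of $2^{\nu+1}$. For large $d$ we may thus arrange $m_-/m'=x_*+O(d/m)$. Then
$$R\le\kappa^2d+C(d^3/m^2+d/m)\le\kappa^2d+C.$$
Bounded $d$ is covered by (a).

For $m\ge C\log d$, take $m_-=x_*m'+O(1)$ and draw $\mathcal S$ uniformly at random. By Hoeffding's inequality and a union bound, some list has all pair frequencies within $C\sqrt{(\log d)/m}$ of $1/4$. All margins are then at least $1-C\sqrt{(\log d)/m}$, and rescaling gives the claimed bound. Smaller $m$ is covered by (a).

**Part (c).** Proportions tending to $(\frac13,\frac13,\frac16,\frac16)$ in (1) give the upper bound.

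For the lower bound, take a network attaining $R^*$ and let $v_i=((U_h\phi)_i)_{h\le m}\in\mathbb R^m$. For uniform $\phi$, we have $\mathbb E\frac1d\sum_i\|v_i\|_1\le\sqrt{R^*/d}$. Also $|\sum_i\phi_i|\le d^{2/3}$ with probability $1-o(1)$. So we can fix such a nearly balanced $\phi$ with
$$\frac1d\sum_i\|v_i\|_1\le(1+o(1))\sqrt{R^*/d}\le4.$$

Fix a small $\varepsilon>0$. Call $i$ *good* if some $j\ne i$ has $\phi_j=\phi_i$ and $\|v_i-v_j\|_1\le\varepsilon$. At most $4\varepsilon d$ indices have $\|v_i\|_1>1/\varepsilon$. By volume comparison, at most $2(1+2/\varepsilon^2)^m=o(d)$ of the others fail to be good.

Zero loss at $\phi$ and $-\phi$ gives
$$\phi_i\phi_j\sum_ha_h|v_{ih}+v_{jh}|\ge2\qquad(i\ne j).$$
Hence each good $i$ satisfies $\sum_ha_h|v_{ih}|\ge1-\varepsilon/2$. Now let $i,j$ be good with $\phi_i\ne\phi_j$, and put $u_h=|v_{ih}|+|v_{jh}|$. Then $\sum_{a_h<0}|a_h|u_h\ge2$ and $\sum_ha_hu_h\ge2-\varepsilon$. Therefore
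$$\|v_i\|_1+\|v_j\|_1\ge\sum_h|a_h|u_h\ge6-\varepsilon.$$
There are at least $(\frac12-4\varepsilon-o(1))d$ disjoint pairs of this kind. Letting $\varepsilon\to0$ gives $\liminf\sqrt{R^*/d}\ge3$. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1 (Moment inequalities).** Let $X,X',Y,Y'$ be independent square-integrable real variables, with $X'\sim X$ and $Y'\sim Y$. Put
$$P=\frac{\mathbb E|X+X'|+\mathbb E|Y+Y'|}2,\quad Q=\mathbb E|X+Y|,\quad t=\frac{|\mathbb EX-\mathbb EY|}2,\quad \rho^2=\frac{\mathbb EX^2+\mathbb EY^2}2 .$$
Then

(a) $\big|\frac12P-(\frac14+\frac1{\sqrt2})Q\big|\le\rho$,

(b) $|P-Q-t|\le\rho$.

*Proof.* Assume $\rho>0$, write $x=\mathbb EX$ and $y=\mathbb EY$, and read $0/0$ as $0$. We first refine the classical inequality $\mathbb E|X+X'|\ge\mathbb E|X|$.

For $r>0$, let $f_\pm(r)=\Pr[\pm X>r]$, $f=f_++f_-$ and $g=f_+-f_-$. We have
$$|X+X'|=|X|+|X'|-2\min(|X|,|X'|)\,1_{\{XX'<0\}}.$$
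Consequently
$$\mathbb E|X+X'|=\int_0^\infty(2f-f^2+g^2)\ge\int_0^\infty\Big(f+\frac{g^2}f\Big)\ge\mathbb E|X|+\frac{x^2}{\mathbb E|X|}.$$
The first inequality is $(1-f)(f-g^2/f)\ge0$, and the second is Cauchy–Schwarz.

Put $u=\mathbb E|X|+\mathbb E|Y|$ and $w=\max(xy,0)$. Then $P,Q\le u\le2\rho$ and $(|x|+|y|)^2=4t^2+4w$. Add the bounds for $X$ and $Y$ and apply Cauchy–Schwarz again. Together with $Q^2\le\mathbb E(X+Y)^2$, this yields
$$P\ge\frac u2+\frac{2t^2}u+\frac w\rho,\qquad Q\le\sqrt{2\rho^2+2w}\le\sqrt2\rho+\frac w{\sqrt2\rho}.$$

For (a), we have $P/2\le\rho$, and
$$\frac Q4+\frac Q{\sqrt2}\le\frac u4+\rho+\frac w{2\rho}\le\rho+\frac P2.$$

For (b), the inequality $t-2t^2/u\le u/8$ gives
$$Q-P+t\le Q-\frac{3u}8-\frac w\rho\le\frac{5Q}8-\frac w\rho\le\frac{5\sqrt2}8\rho\le\rho.$$
For the other direction, Jensen's inequality bounds each of $\mathbb E|X+y|$, $\mathbb E|Y+x|$ and $|x+y|$ by $Q$. The triangle inequality then gives $P\le2Q+|x|+|y|$.

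- If $xy<0$, then $P\le2Q+2t$, so $P-Q-t\le P/2\le\rho$.
- If $xy\ge0$, then $P\le3Q$ and $P^2\le2\rho^2+x^2+y^2\le2\rho^2+Q^2$. So either $P\le Q$, or $2(P-Q)^2\le P^2-Q^2\le2\rho^2$. ∎

**Lemma B.2 (Sharp cost).** Every network satisfies, for each $I$ with $n=|I|\ge2$,
$$R_I\ge\kappa^2n-C-CnL_I.$$

*Proof.* We may assume $n$ is large. Let $\Sigma=\sum_{i\in I}\phi_i$, and draw $\phi$ uniformly subject to $|\Sigma|\le\sqrt n/2$. By the central limit theorem, this constraint keeps at least a constant fraction of the cube.

Given $\phi$ and $h$, let $X$ be $(U_h\phi)_i$ for a uniform $i\in I$ with $\phi_i=1$. Define $Y$ likewise with $\phi_i=-1$. Let $P_h,Q_h,\rho_h$ be the quantities of Lemma B.1. Then
$$\rho_h^2=\frac1n\sum_{i\in I}\pi_i\,(U_h\phi)_i^2,\qquad \pi_i=\frac n{n+\phi_i\Sigma}.$$

*First, we bound the norms.* Since $\sum_{i\in I}\pi_i=n$, symmetry gives $\mathbb E\pi_i=1$. It follows that $\mathbb E[\pi_i\phi_i\Sigma]=n-n\,\mathbb E\pi_i=0$.

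For $u\in\mathbb R^d$, let $\bar u$ be its average on $I\setminus\{i\}$, and let $u'=u-u_ie_i-\bar u\mathbf 1_{I\setminus\{i\}}$. Then
$$u^\top\phi=(u_i-\bar u)\phi_i+\bar u\Sigma+u'^\top\phi.$$
Given $(\phi_i,\Sigma)$, the signs in $I\setminus\{i\}$ are exchangeable, with pair moments at least $-1/(n-2)$. The signs outside $I$ remain independent and uniform. So $u'^\top\phi$ has conditional mean zero and second moment at most $\frac{n-1}{n-2}\|u'\|^2$. Hence
$$\mathbb E[\pi_i(u^\top\phi)^2]\le(u_i-\bar u)^2+\frac n4\bar u^2+\frac{n-1}{n-2}\|u'\|^2\le\Big(1+\frac4n\Big)\|u\|^2 .$$
The last step uses $(u_i-\bar u)^2\le(1+\frac4n)u_i^2+(1+\frac n4)\bar u^2$ and $\|u\|^2=u_i^2+(n-1)\bar u^2+\|u'\|^2$. Applying this to each row gives
$$\sum_h\mathbb E\rho_h\le(1+2/n)\sqrt{R_I/n}.$$

*Second, we bound the margins.* Given $\phi$, sample a task inside $I$ in one of two ways:

1. Pick a uniform sign, then a uniform pair of distinct indices at which $\phi$ has that sign.
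2. Pick a uniform pair at which $\phi$ has opposite signs.

Let $x_1,x_2$ be the corresponding means of $yF_{ij}$. Both sign classes have at least $n/4$ elements. So both joint laws have density at most $C$ relative to the law of $\mathbb E_I$, and $x_1,x_2\ge1-CL_I$.

Both laws are invariant under $\phi\mapsto-\phi$, so we may replace $\sigma(\cdot)$ by $|\cdot|/2$. Allowing $i=j$ in the first law changes a head's mean by $O(\rho_h/n)$. Thus
$$x_1=\frac12\sum_ha_h\mathbb EP_h+O\Big(\frac1n\sum_h\mathbb E\rho_h\Big),\qquad x_2=-\frac12\sum_ha_h\mathbb EQ_h .$$
Lemma B.1(a) now gives
$$\kappa(1-CL_I)\le x_1+\big(\tfrac12+\sqrt2\big)x_2\le(1+C/n)\sqrt{R_I/n}.$$
So $S=\sqrt{R_I/n}$ is at least $\kappa-C/n-CL_I$. The lemma follows from $S^2\ge2\kappa S-\kappa^2$. ∎

## C. Deferred Proof for Weight Decay

Minimizers exist because $\mathcal L^\lambda$ is continuous and its sublevel sets are compact. In a minimizer, each head with $U_h\neq0$ has $|a_h|=1$. Otherwise, moving the factor $|a_h|$ into $U_h$ would lower $R$ without changing $F$. We set $a_h=1$ on heads with $U_h=0$.

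Put $n=d-k$. Let $p_B$ be the probability of a task inside $B$, and $p_\times$ that of a task with one index in each of $A,B$. Define $\beta=p_B/(\mu n)$. Since $p_\times/p_B=2k/(n-1)$, assumption (2) gives
$$p_B\ge\frac p2,\qquad \frac{p_\times}\mu\le3\beta k,\qquad \frac{2m}{m_\star}\le\beta\le\frac{8m}{m_\star}. \tag{7}$$

### C.1 Proof of Theorem 4.2

Consider the offset network with $w=\mathbf 1_A+s\mathbf 1_B$, where $s\in[0,1]$. By (1), its loss is $0$ inside $A$ and $1-s$ inside $B$. On a mixed task, the two labels have losses $\frac12(1-s)$ and $\frac32(1-s)$. By (6), a minimizer therefore satisfies
$$\mathcal L^\lambda\le p(1-s)+10\mu(k+ns^2). \tag{8}$$
Taking $s=0$ and $s=1$ gives the upper bounds on $L_A$ and $L_B$ in (a).

Now fix $s=\min\{1,\beta/20\}$ and put $D'=k+ns^2$. By (7), $D'\asymp D$. Let $q=\max\{1-L_B,0\}$. Dropping nonnegative losses in (8) gives
$$R\le10D'+\beta n(q-s)+3\beta k(1-s).$$
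Whether $s<1$ or $s=1$, we have $\beta(q-s)\le20s(q-s)$ and $\beta(1-s)\le20s$. Also $60sk\le30\sqrt{k/n}\,D'$. Hence
$$R\le10D'+20ns(q-s)+30\sqrt{k/n}\,D'. \tag{9}$$
By (3), $q\le2\sqrt{R/n}$. So $R\le11D'+40\sqrt{D'R}$, which proves $R\le CD$. Together with (3), this gives the lower bound on $L_B$.

Put $\Gamma=k(1-L_A)^2+nq^2$ and $\varepsilon=30\sqrt{k/n}+20L_A$. For small $c_0$ we have $\varepsilon\le1/5$. Rearranging (9) yields
$$R+10n(q-s)^2\le10\Gamma+\varepsilon D'.$$
Then $D'\le2\Gamma+2n(q-s)^2\le4\Gamma+\varepsilon D'/5$. It follows that
$$D'\le5\Gamma,\qquad R\le11\Gamma.$$
Since (3) gives $\Gamma\le4R$, this completes (b).

For (c), let $\theta_I=\min\{1,T_I/|I|\}$. Apply Lemma C.1 to $A$ and $B$, multiply each bound by $\sqrt{|I|}$, and use the triangle inequality in $\mathbb R^2$. We obtain
$$\sqrt\Gamma\le\tfrac14\sqrt R+\big(k\theta_A^2+n\theta_B^2\big)^{1/2}+C.$$
We have $R\le11\Gamma$ and $\sqrt{11}<4$. So if $D\ge C$, some $I\in\{A,B\}$ has $|I|\theta_I^2\ge cD$. This implies both $|I|\ge cD$ and $T_I^2\ge c|I|R$. ∎

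### C.2 Behavior Difference

Write $b=1-2\eta$ and $\tau=1/(2\gamma\sqrt M)$. By Theorem 4.2(b),
$$\tau^2R\asymp \frac{D}{\gamma^2M},\qquad \frac{b^2}{\tau^2R}\asymp K.$$

**Proof of Theorem 4.3, upper bounds.** Given the task, $\hat z$ has mean $b(e_i+e_j)$ and covariance at most $\tau^2\mathrm{Id}$. It is independent of the query. Since $\sigma$ is $1$-Lipschitz and positively homogeneous,
$$\mathbb E\big(F(\hat z,\phi)-bF_{ij}(\phi)\big)^2\le m\sum_h\tau^2\|U_h\|_F^2=\tau^2R.$$
An error requires $yF_{ij}\le1/2$ or a deviation of at least $b/2$. So $\mathrm{Err}\le2L_A+4\tau^2R/b^2$. Convexity gives $\ell(bx)\le1-b+b\ell(x)$, so $\mathrm{Loss}\le2\eta+L_A+\tau\sqrt R$.

**Lower bounds.** These are trivial for bounded $D$. Otherwise, Theorem 4.2(c) provides $I$ with $|I|\ge cD$, and signs $\alpha,\omega$, such that
$$\alpha\sum_ha_h\,\sigma(\omega\operatorname{tr}_IU_h)\ge c\sqrt{|I|R}. \tag{10}$$
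By Lemma C.2, both lower bounds follow once we prove
$$\mathbb E_A\big[H\,1_{\{y=-\alpha\}}\big]\le C. \tag{11}$$
Let $C_1>8$ be at least the constant in Lemma B.2.

*Case 1: $\beta\ge C_1$.* By (7), $m>m_\star$, so the hypothesis gives $m\ge d^{3/2}$. Comparison with the zero-loss network of Theorem 4.1(b) yields
$$\beta nL_B+R_A+R_B\le\kappa^2d+C.$$
Lemma B.2 gives $\beta nL_B+R_B\ge\kappa^2n-C$. Subtracting, we find $R_A\le\kappa^2k+C$. Now (3) proves (11).

*Case 2: $\beta<C_1$.* Let $m_\alpha$ and $m_{-\alpha}$ count the heads of each sign. Both are at least $2$, by (5) and the smallness of $L_A$. By Cauchy–Schwarz, the left side of (10) is at most $\sqrt{|I|m_\alpha R/m}$. Hence $m_\alpha\ge cm$.

Split the heads of each sign into two groups as evenly as possible. Form a competitor by replacing the rows in $A$ with those of the corresponding offset network with $w=\mathbf 1$. This leaves $L_B$ and $R_B$ unchanged and makes the loss inside $A$ zero. The new value of $R_A$ is at most
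$$Ck\Big(\frac m{m_\alpha}+\frac m{m_{-\alpha}}\Big)\le\frac{Ckm}{m_{-\alpha}}.$$
Each new row $i$ has $\sum_h|(U_h\phi)_i|=3$. So the competitor's mean loss on mixed tasks is at most $4+\sqrt{R_B/n}\le C$. Optimality and (7) show that the original network has
$$R_A\le\frac{Ckm}{m_{-\alpha}}+\frac{Cp_\times}\mu\le\frac{Ckm}{m_{-\alpha}}.$$

Let $H'$ be the part of $H$ from heads of sign $-\alpha$. As in (3),
$$\mathbb E_AH'\le2\sqrt{\frac{m_{-\alpha}R_A}{mk}}\le C.$$
When $y=-\alpha$, we have $yF_{ij}(\phi)+yF_{ij}(-\phi)=2H'-H$. Therefore
$$H\le2H'+\ell(yF_{ij}(\phi))+\ell(yF_{ij}(-\phi)).$$
The probabilities of $\phi$ and $-\phi$ differ by a factor of at most $2/(1-4\gamma_0)$. Taking expectations proves (11). ∎

**Proof of Proposition 4.4.** By (3) and (6), $d/4\le R\le10d$. The upper bounds follow as above. For large $d$, Lemma C.1 gives
$$T_{[d]}/d\ge1-\sqrt{10}/4-C/\sqrt d\ge1/5.$$
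So (10) holds with $I=[d]$. Also $\mathbb E_{[d]}H\le2\sqrt{10}$ by (3). Lemma C.2 gives the lower bounds. ∎

### C.3 Auxiliary Lemmas

**Lemma C.1 (Small norm forces a large trace).** Every network satisfies, for each $I$ with $n=|I|\ge2$,
$$1-L_I\le\frac14\sqrt{\frac{R_I}n}+\min\Big\{1,\frac{T_I}n\Big\}+\frac C{\sqrt n}.$$

*Proof.* Fix a head $U$, and put $v=U\phi$ and $r=\|U_I\|_F/\sqrt n$. Let $\mathbb E$ use a uniform pair of distinct indices in $I$ and an independent uniform $\phi$. Separating the even and odd parts of $\sigma$ gives
$$\mathbb E_I[y\,\sigma(v_i+v_j)]=\tfrac12\mathbb E\big[\phi_i\phi_j|v_i+v_j|\big]+\gamma\,\mathbb E\big[(\phi_i+\phi_j)(v_i+v_j)\big].$$
The second term equals
$$\gamma\,\mathbb E[U_{ii}+U_{jj}+U_{ij}+U_{ji}]=2\gamma\operatorname{tr}_I(U)/n+O(r/\sqrt n).$$

For the first term, fix $\phi$. Put $\delta=\frac1n\sum_{i\in I}\phi_i$ and $\bar\rho=\|v_I\|/\sqrt n$. We claim that
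$$\Big|\mathbb E_{i\ne j}\big[\phi_i\phi_j|v_i+v_j|\big]-\frac{|\phi_I^\top v|}{2n}\Big|\le\Big(\frac12+C|\delta|+\frac Cn\Big)\bar\rho. \tag{12}$$
If $|\delta|>1/2$, this holds because the left side is at most $3\bar\rho$. Otherwise, define $X,Y$ from the two sign classes as in Lemma B.2. The classes have proportions $(1\pm\delta)/2$. So, in the notation of Lemma B.1,
$$\mathbb E_{i\ne j}\big[\phi_i\phi_j|v_i+v_j|\big]=\tfrac12(P-Q)+O\big((|\delta|+1/n)\bar\rho\big).$$
Likewise $|\phi_I^\top v|/n=t+O(|\delta|\bar\rho)$ and $\rho=(1+O(|\delta|))\bar\rho$. Lemma B.1(b) then gives (12).

Average (12) over $\phi$, using $\mathbb E\bar\rho^2=r^2$, $\mathbb E\delta^2=1/n$ and (4). With $x=\operatorname{tr}_I(U)/n$, we get
$$\Big|\mathbb E_I[y\,\sigma(v_i+v_j)]-\big(\tfrac14+2\gamma\big)\sigma(x)-\big(\tfrac14-2\gamma\big)\sigma(-x)\Big|\le\Big(\frac14+\frac C{\sqrt n}\Big)r .$$
The coefficients of $\sigma(x)$ and $\sigma(-x)$ have absolute sum at most $1$. Summing over heads with weights $a_h$ yields
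$$1-L_I\le\mathbb E_I[yF_{ij}]\le\frac{T_I}n+\Big(\frac14+\frac C{\sqrt n}\Big)\sqrt{\frac{R_I}n}.$$
This proves the lemma when $R_I\le16n$ and $T_I\le n$. In all other cases, the right side of the lemma is at least $1$. ∎

**Lemma C.2 (A large trace forces errors).** Evaluate a network with $R>0$ on a uniform task inside $J\subseteq[d]$. Suppose that (10) holds for some $I,\alpha,\omega$, and that $\mathbb E_J[H\,1_{\{y=-\alpha\}}]\le C$. Then
$$\Pr\big[yF(\hat z,\phi)\le-\tau\sqrt R\big]\ge c\exp\Big(-\frac{Cb^2}{\tau^2R}\Big)-\frac C{\sqrt{|I|}},$$
with constants depending only on those in the hypotheses.

*Proof.* Let $n=|I|$, which we may assume is large.

*First, we isolate the noise aligned with the query.* For $l\notin\{i,j\}$, write $\hat z_l=\tau\chi_l\phi_l$, where $\phi$ is the query. Each $\chi_l$ is a sum of $M$ independent uniform signs, divided by $\sqrt M$. Add two further independent variables $\chi_i,\chi_j$ with this law. Then $\chi$ has i.i.d. coordinates and is independent of $(i,j,\phi,\hat z_i,\hat z_j)$.

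Let $\bar\chi=\frac1n\sum_{l\in I}\chi_l$. For $t\ge1$, define the event
$$\mathcal E=\big\{\omega\sqrt n\,\bar\chi\ge t,\ \ \|\chi_I\|^2\le2n\big\}.$$
By the Berry–Esseen theorem, the distribution function of $\sqrt n\,\bar\chi$ is within $C/\sqrt n$ of the standard normal one. Since $\mathbb E\chi_l^4\le3$, Chebyshev's inequality gives $\Pr[\|\chi_I\|^2>2n]\le2/n$. Thus
$$\Pr[\mathcal E]\ge ce^{-t^2}-C/\sqrt n.$$

*Second, we bound the remaining noise.* Decompose $\hat z=\tau\bar\chi\,\phi_I+b(e_i+e_j)+\zeta$, where
$$\zeta=\tau\operatorname{diag}(\phi)(\chi-\bar\chi\mathbf 1_I)+\sum_{l\in\{i,j\}}(\hat z_l-b-\tau\chi_l\phi_l)e_l .$$
Condition on $\mathcal E$, the task and the query. Inside $I$, the coordinates of $\chi-\bar\chi\mathbf 1_I$ are exchangeable, sum to zero, and have squared norm at most $2n$. Outside $I$, they are independent with mean $0$ and variance $1$. So this vector has second-moment matrix at most $4\,\mathrm{Id}$.

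Exchangeability also gives $\mathbb E[\chi_l^2\mid\mathcal E]\le2$. Hence each of the two remaining terms of $\zeta$ has mean squared norm at most $6\tau^2$. The conditional second-moment matrix of $\zeta$ is therefore at most $C\tau^2\mathrm{Id}$, and
$$\mathbb E\Big[\sum_h|\zeta^\top U_h\phi|\ \Big|\ \mathcal E\Big]\le C\tau\sqrt R.$$

*Finally, we show that the aligned noise determines the prediction.* The event $\mathcal E$ is independent of the task and query, and $\Pr[y=-\alpha]=1/2$. Apply Markov's inequality, each time with failure probability $1/10$, to the last display, to the hypothesis on $H$, and to (4) summed over heads. Given $\mathcal E$, with probability at least $1/5$ we have $y=-\alpha$ and
$$H\le C,\qquad \sum_h|\zeta^\top U_h\phi|\le C\tau\sqrt R,\qquad \sum_h|\phi_I^\top U_h\phi-\operatorname{tr}_IU_h|\le C\sqrt R .$$
For large $n$, the third bound and (10) give $\alpha F(\omega\phi_I,\phi)\ge c\sqrt{nR}$. Homogeneity and the Lipschitz property of $\sigma$ then yield
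$$\alpha F(\hat z,\phi)\ge\tau|\bar\chi|\,\alpha F(\omega\phi_I,\phi)-bH-\sum_h|\zeta^\top U_h\phi|\ge(ct-C)\,\tau\sqrt R-Cb .$$
Choose $t=C'\big(1+b/(\tau\sqrt R)\big)$ with $C'$ large, so that the right side is at least $\tau\sqrt R$. Since $y=-\alpha$, the event in the lemma has probability at least $\Pr[\mathcal E]/5$. This is the claimed bound. ∎
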